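# Hidden stratification in longitudinal models: how much mixing of students guarantees bias compression for teacher effects?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mixed models can compress the selection bias in estimated teacher effects, but not between strata of students who never share a teacher. This article asks how thoroughly students must be mixed across classes when they differ on several latent factors. We assume complete data, a known covariance matrix, and assignments that may depend on the factors but not on the residual errors. Mixing is measured by the second eigenvalue of the random walk from student to classmate. This eigenvalue has a sharp threshold, given by an explicit function of the factor loadings. Below it, mean squared bias vanishes as the residual variance is scaled to zero, under every assignment rule. Above it, the worst-case bias does not vanish, even over unstratified rosters with a suitable fixed class size. The threshold is $1/d$ for $d$ factors with one test per grade and loadings in general position. It is $1/2$ for linear growth, whatever the number of grades or subjects. For balanced loadings we find the worst-case bias exactly. We also determine how many seats per class must be filled by lottery to guarantee compression however the other seats are filled, when classes are many and of bounded size. For linear growth over five or more grades the answer is two.

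**Keywords and phrases:** value-added models, generalized least squares, selection bias, stratification, spectral gap.

## 1. Introduction

Value-added models use longitudinal test scores to compare teachers whose students were not assigned at random. Their credibility depends on how well repeated scores control for differences among those students. Lockwood and McCaffrey (12) showed that the mixed model, or generalized least squares (GLS), estimator has a "bias compression" property even when students differ on several unobserved factors. Their evidence for teacher effects came from simulation, and they identified two failures. One concerns first-grade teachers whose effects persist undiminished. The other, taken from (14), is stratification: bias is not removed between groups of students who have no teachers in common.

The economic literature on matched data gives a similar picture. When each individual has one additive effect, connectedness of the network gives identification (1), and Jochmans and Weidner (11) bound the precision of the estimates through its spectral gap. For several factors, Avarucci and Zaffaroni (2) show that GLS removes bias in large panels. Their models, however, have a fixed number of regressors per individual and no network of classrooms. Together these results might suggest that a well-connected school is protected however many factors there are.

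In this article we show that it need not be, and we find the amount of mixing that does guarantee protection. With two or more factors, a well-mixed roster can contain a *hidden stratification*, a pattern of student differences that passes into the teacher effects unchanged. The critical amount of mixing is set by one number $\kappa$, which counts how many times the least-measured factors are measured. The two failures in (12) correspond to its extreme values. The same number determines how much random assignment rules the problem out. To our knowledge these thresholds have not been studied before.

Several of our tools come from other fields. The number $\kappa$ appears in the dimension condition for Brascamp–Lieb inequalities (5), whose entropy form is studied in (7). Lemma 1 is a version of the rescaling theorems of (3; 5; 9), and rescaling was applied to rigidity problems in (8). Hidden stratifications can be viewed as global sections of a cellular sheaf (10). The behavior of our mixing measure under products, under Gaussian laws and as a second variation of entropy belongs to the theory of maximal correlation (4). Theorems on expander graphs (6; 13) are stated where they are used.

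Section 2 gives the model and reviews the case of one factor. Section 3 states the results for several factors, and Section 4 applies them to common models of achievement. Section 5 discusses their limits. The theorems are proved in Appendix A.

## 2. Bias and Mixing in the Standard Case

### *2.1. Model Specification*

We follow $n\ge2$ students through $G\ge2$ grades. A *roster* divides the students into classes in each grade, with classes labelled by their teachers. Every student has $T$ scores in all, at least one per grade, and

$$Y_i=Z_i\theta+A\delta_i+\epsilon_i. \tag{1}$$

The unknown parameter $\theta$ contains an effect of each teacher on each score of that teacher's grade. Persistence into later grades is covered in Section 4.3. We identify the roster with the stacked design matrix $Z$.

The $T\times d$ loading matrix $A$ has rank $d$, and $A_g$ denotes its rows for grade $g$. The factors $\delta_i$ are independent $N(0,I)$, any other covariance being absorbed into $A$. An *assignment rule* produces $Z$ from the factors of all the students, possibly with additional randomness. The residuals $\epsilon_i$ are independent of one another and of $(\delta,Z)$, with mean zero and positive definite covariance $\Psi$.

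The mixed model estimator $\hat\theta$ is GLS with the known covariance $R=AA'+\Psi$. Put

$$M=A'\Psi^{-1}A,\qquad \Lambda=\text{the smallest eigenvalue of }M.$$

The main condition of the theorem in (12) is that $\Lambda\to\infty$.

### *2.2. The Bias of the Mixed Model Estimator*

An *array* $x=(x_1,\dots,x_n)$ gives a vector to each student. It is *centered* if $\sum_i x_i=0$. Matrices such as $A$ act on each entry. We write

$$\langle x,y\rangle=\frac1n\sum_i x_i'y_i,\qquad \langle u,v\rangle_\Psi=\langle u,\Psi^{-1}v\rangle,$$

with corresponding norms $\|\cdot\|$ and $\|\cdot\|_\Psi$. The column space $\mathcal Z$ of $Z$ consists of the arrays whose grade $g$ entries are constant within grade $g$ classes, for every $g$.

Let $\mu$ be the centered version of $E(\delta\mid Z)$, so that $E\|\mu\|^2\le d$. Let $b$ be the centered version of $Z\{E(\hat\theta\mid Z)-\theta\}$. Then $\|b\|^2/T$ is the mean squared bias of the teacher effects, measured from the average teacher and weighted by class size. Constant arrays lie in $\mathcal Z$, so centering commutes with the GLS projection. Hence $b$ is the unique element of $\mathcal Z$ with

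$$\langle R^{-1}(A\mu-b),z\rangle=0\quad\text{for all }z\in\mathcal Z. \tag{2}$$

Let $P$ be the projection onto $\mathcal Z$ that is orthogonal for $\langle\cdot,\cdot\rangle_\Psi$, and let $L=A'\Psi^{-1}(I-P)A$. Then

$$b=PAy,\qquad y=(I+L)^{-1}\mu. \tag{3}$$

Indeed $A\mu-PAy=R\Psi^{-1}(I-P)Ay$, which verifies Equation 2.

Define the *separation* of the roster by

$$s=\min\left\{\frac{\|(I-P)Ax\|_\Psi^2}{\|Ax\|_\Psi^2}:\ x\ne0\text{ centered}\right\}.$$

On centered arrays $L\succeq s\Lambda I$. If $s>0$, it follows that

$$\|b\|_\Psi^2\le\|Ay\|_\Psi^2\le\frac{\langle y,Ly\rangle}{s}\le\frac{\|\mu\|^2}{s^2\Lambda}. \tag{4}$$

Thus bias is compressed whenever $s$ stays away from zero.

### *2.3. The Mixing Eigenvalue*

Let $P_g$ replace each student's value by the mean of that student's grade $g$ class. The matrix $\bar P=G^{-1}\sum_gP_g$ describes a walk that picks a random grade and moves to a random member of the current student's class. The *mixing eigenvalue* $\lambda(Z)$ is its largest eigenvalue on centered vectors. Since an operator and its adjoint have equal norms,

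$$G\lambda(Z)=\max\frac{\|f_1+\dots+f_G\|^2}{\|f_1\|^2+\dots+\|f_G\|^2}, \tag{5}$$

where each $f_g$ is centered and constant within grade $g$ classes.

Smaller values mean better mixing. The roster is stratified exactly when $\lambda(Z)=1$. We have $\lambda(Z)\ge1/G$ unless every grade has a single class, in which case $\lambda(Z)=0$.

In the standard model, with $T=G$, $A=\nu\mathbf 1$ and $\Psi=\sigma^2I$, we have $L=\Lambda(I-\bar P)$ and $s=1-\lambda(Z)$. Any fixed distance from stratification is then enough for compression.

## 3. Extensions to Several Factors

### *3.1. Hidden Stratification and the Mixing Threshold*

A *hidden stratification* is a nonzero centered array $x$ such that $A_gx_i$ is constant within grade $g$ classes, for every $g$. One exists exactly when $s=0$. Adding $x$ to the factors changes the scores just as a change in the teacher effects would. If $\mu$ is such an array, then $b=A\mu$ whatever covariance matrix is used in GLS, and the mixed model has the same bias as raw class means.

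To see why mixing should matter, suppose there is one score per grade and none of the variables $A_gx$ vanishes. Their correlation matrix has trace $G$ and rank at most $d$, so it has an eigenvalue of at least $G/d$. Equation 5 then gives $\lambda(Z)\ge1/d$. For general loadings the role of $G/d$ is played by

$$\kappa=\min_{W\neq 0}\frac{\sum_{g=1}^G\dim(A_gW)}{\dim W},$$

where $W$ ranges over subspaces of $\mathbb R^d$. Note that $1\le\kappa\le G$.

Let $\mathcal B(\lambda)$ be the supremum of $E\|b\|_\Psi^2$ over all $n$ and all assignment rules whose rosters always satisfy $\lambda(Z)\le\lambda$.

**Theorem 1.** *Under the model of Section 2.1:*

1. *If $\lambda<\kappa/G$, every roster with $\lambda(Z)\le\lambda$ has $s\ge c$, where $c>0$ depends only on $A$, $\lambda$ and the condition number of $\Psi$. Consequently*
$$\mathcal B(\lambda)\le\frac{d}{c^2\Lambda}.$$
2. *If $\kappa/G<\lambda<1$, then*
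$$\mathcal B(\lambda)\ge\Lambda.$$
*More precisely, there is a class size $m$, depending only on $G$ and $\lambda-\kappa/G$, with the following property. For every $\varepsilon>0$ there are arbitrarily large rosters with all classes of size $m$, with $\lambda(Z)\le\lambda$ and with a hidden stratification, whose seats can be filled so that $E\|b\|_\Psi^2\ge(1-\varepsilon)\Lambda$.*

For example, let $\Psi=\sigma^2I$ with $\sigma\to0$, as happens when each score averages more and more parallel tests. Below the threshold, $E\|b\|^2=O(\sigma^4)$ uniformly over rules and numbers of students. Above it, the supremum of $E\|b\|^2$ never falls below the smallest eigenvalue of $A'A$. That is the whole variance contributed by the weakest factor.

The proof also gives a statement about arbitrary rosters. The number of linearly independent hidden stratifications is at most $d$ times the number of eigenvalues of $\bar P$, on centered vectors, that are at least $\kappa/G$.

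### *3.2. The Exact Worst Case for Balanced Loadings*

Call the loadings *balanced* if, for some $a>0$, $A'A=aI$ and $A_gA_g'=(ad/T)I$ for every $g$. The standard model is balanced, and so is the two-factor model with rows $(\cos(\pi g/G),\sin(\pi g/G))$.

**Theorem 2.** *Suppose the loadings are balanced, $d<T$ and $\Psi=\sigma^2I$. Then $\kappa=T/d$, and for $1/G<\lambda\le1$,*

$$\mathcal B(\lambda)=\frac{d\Lambda\rho}{\{1+\Lambda(1-\rho)\}^2},\qquad \rho=\min\left(1,\frac{G\lambda}{\kappa}\right).$$

*The corresponding supremum for raw class means is $d\Lambda\rho$.*

With one score per grade, the mixed model therefore divides the worst-case root mean squared bias by exactly $1+\Lambda\max(0,1-d\lambda)$. Its advantage over raw class means disappears at $\lambda=1/d$. The supremum is approached by a familiar kind of rule, which tracks students in each grade on a noisy linear index of their factors.

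### *3.3. Restoring Compression with Lottery Seats*

A school may be unwilling to mix all of its students. It can instead randomize a few. Suppose each grade has $N$ classes. A *panel* consists of $q$ groups of $N$ students. Independently for each grade and group, the members of the group are dealt out uniformly at random, one to each class.

A *completion* adds any other students and assigns them in any way, subject to a maximum class size $m$. It may depend on the factors and on the outcome of the lottery.

**Theorem 3.** *Fix $A$, $\Psi$ and $q\le m$, and let $N\to\infty$.*

1. *If $(q-1)(\kappa-1)>1$, then with probability tending to one, every completion has $s\ge cq/m$. Here $c>0$ depends only on $A$, $q$ and the condition number of $\Psi$.*
2. *If $(q-1)(\kappa-1)\le1$, consider a completion that gives each panel member the same number of companions, who share all of that member's classes. Then $s\to0$ in probability. If the inequality is strict, a hidden stratification exists for all large $N$, whatever the outcome of the lottery.*

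In the first case Equation 4 applies to the usual estimator fitted to all students. The analyst does not need to know who was in the panel.

## 4. Examples

### *4.1. Example 1: Tracking on Current Achievement*

Take linear growth over three grades. Suppose that, apart from a common trend, three equally large groups of students have expected scores

$$(0,0,0),\qquad(0,1,2),\qquad(2,1,0)$$

before teacher effects. In each grade, the two groups at the same level are taught together and the remaining group is taught separately.

Every pair of groups shares a teacher, so the roster is far from stratified. On the plane of centered group values, the $P_g$ project onto three equally spaced lines, which gives $\lambda(Z)=1/2$. Yet expected scores are constant within each class, so $\mu$ is a hidden stratification and none of the bias is removed. Ordinary ability tracking can thus produce the phenomenon. It mixes the students because their growth curves cross.

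### *4.2. Example 2: Growth Curves and Multiple Subjects*

Suppose that each $A_g$ has rank $d/p$ and that any $p$ grades together have rank $d$. For any $W$, the dimensions $\dim(A_gW)$ sum to at least $\dim W$ over any $p$ grades. Averaging gives $\kappa\ge G/p$, and $W=\mathbb R^d$ gives equality. The threshold is therefore $1/p$.

With one score per grade and any $d$ rows of $A$ independent, the threshold is $1/d$. This includes polynomial growth of degree $d-1$.

In the teacher simulation of (12), each subject has an intercept and a slope, so $p=2$. The threshold is $1/2$ however many subjects or grades are added. The lottery condition becomes $(q-1)(G-2)>2$. It requires four seats per class for three grades, three seats for four grades, and two seats for five or more.

For one subject with linear growth and $\Psi=\sigma^2I$, the constant in Theorem 1 can be taken independent of $G\ge3$:

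$$s\ge\frac{1-2\lambda(Z)}{28}. \tag{6}$$

To see this, note that $s$ depends on $A$ only through its column space. We may therefore use rows $(1,w\tau_g)$, with $\tau_g$ equally spaced from $-1$ to $1$. At most a third of the $\tau_g$ satisfy $|\tau_g|<1/3$. The average of $(1+w^2\tau_g^2)^{-1}$ is thus at most $1/2$ when $w^2=27$, and equals $1/2$ for some $w^2\le27$.

For this $w$, the rows scaled to unit length satisfy $\sum_gu_gu_g'=(G/2)I$. Hence, for centered $x$,

$$\|(I-P)Ax\|^2\ge\sum_g\|(I-P_g)u_g'x\|^2\ge G\{\tfrac12-\lambda(Z)\}\|x\|^2,$$

while $\|Ax\|^2\le14G\|x\|^2$. This proves Equation 6.

The content-shift and linear growth examples of (12) both have this column space, with $\Lambda$ of order $G$. As $G\to\infty$ with $\sigma$ fixed, their worst-case mean squared bias $\sigma^2\mathcal B(\lambda)/G$ is $O(G^{-2})$ if $\lambda<1/2$. It is bounded away from zero if $\lambda>1/2$.

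### *4.3. Example 3: Persistent Teacher Effects*

Suppose teacher effects decay by a known factor $\alpha\in[0,1]$ per grade. Replacing $Y_{ig}$ by $Y_{ig}-\alpha Y_{i,g-1}$ for $g\ge2$ restores the form of Equation 1. This changes $A$ and $\Psi$, but not $\hat\theta$, $\Lambda$ or $\|b\|_\Psi$.

The linear growth rows $(1,g-1)$ become $(1,0)$ in the first grade and $(1-\alpha,\ (1-\alpha)(g-1)+\alpha)$ afterwards. For $\alpha<1$ these are pairwise independent, so the threshold remains $1/2$.

For $\alpha=1$ the intercept appears only in the first grade, so $\kappa=1$. Any centered, nonzero pattern of intercepts that is constant within first-grade classes is then a hidden stratification. This is the first-grade failure seen in (12). Ordinary stratification marks the other extreme, since the standard model has $\kappa=G$ and threshold 1.

## 5. Discussion

With one student factor, avoiding stratification is enough for bias compression. With several, a guarantee based on the mixing eigenvalue alone requires $\lambda(Z)<\kappa/G$, and more reliable tests do not relax this requirement. A district made up of separate schools will usually have $\lambda(Z)$ near 1. The guarantee is thus most relevant to models fitted within a school.

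The threshold concerns the worst case, and a particular roster above it may still behave well. In the teacher simulation of (12), the assignment indices have correlation about 0.59 across the five grades. Using them in Equation 5 suggests a mixing eigenvalue of roughly 0.68 or more, yet the bias there was small when persistence was low. Theorem 1 shows that mixing of that degree cannot by itself explain the success. For a given roster and factor model, the relevant diagnostic is $s$, which can be computed as a generalized eigenvalue.

Our upper bounds treat $R$ as known and the teacher effects as fixed parameters. They exclude missing scores and assignments that respond to past residuals, which are a separate concern (17). Theorem 3 is asymptotic in the number of classes, and its constant may be small.

Two mathematical questions remain. We have settled the boundary case $\lambda=\kappa/G$ only under the assumptions of Theorem 2. Also, the class size in the second part of Theorem 1 grows as $\lambda$ approaches the threshold. For a prescribed class size, such as 25, the guarantee still holds below $\kappa/G$, but we do not know whether it extends further.

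## 6. Appendix A

Neither $s$ nor $\kappa$ changes when $A$ is multiplied on the right by an invertible matrix. We call this a change of basis. In a given basis, let $\Pi_g$ be the orthogonal projection of $\mathbb R^d$ onto the row space of $A_g$, and put

$$\mathcal E(x)=\sum_g\|(I-P_g)\Pi_gx\|^2,\qquad \gamma=\min_{x\ne0\text{ centered}}\frac{\mathcal E(x)}{\|x\|^2}.$$

Replacing $\Psi$ by $I$ changes $s$ by at most a factor equal to the condition number of $\Psi$. For $\Psi=I$, the numerator in the definition of $s$ is $\sum_g\|(I-P_g)A_gx\|^2$. The matrices $A_g$ and $\Pi_g$ have the same kernel, and $A$ is injective. Therefore

$$c_1\gamma\le s\le c_2\gamma, \tag{7}$$

with positive constants depending only on $A$, the basis and the condition number. The three lemmas used below are proved at the end.

### *6.1. Proof of Theorem 1*

*Part 1.* Choose $k$ with $G\lambda<k<\kappa$. By Lemma 1 there is a basis with $\sum_g\Pi_g\succeq kI$. For centered $x$,

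$$\mathcal E(x)=\sum_g\|\Pi_gx\|^2-\sum_g\|\Pi_gP_gx\|^2\ge k\|x\|^2-G\langle x,\bar Px\rangle. \tag{8}$$

Thus $\gamma\ge k-G\lambda$, and Equations 7 and 4 give the result.

For the counting statement after the theorem, choose $k<\kappa$ so that $k/G$ exceeds every eigenvalue of $\bar P$ below $\kappa/G$. By Equation 8, no hidden stratification can have all $d$ coordinates orthogonal to the remaining eigenvectors.

*Part 2.* Put $k=(\kappa+G\lambda)/2$. Lemma 2 gives a roster with a hidden stratification $x^0$ and mixing eigenvalue at most $k/G$.

The product of two rosters has pairs of students as its students and products of classes as its classes. Its averaging operators are $P_g\otimes\tilde P_g$. Its centered vectors split into two invariant subspaces: those centered in the first coordinate, and those depending only on the second. On the first subspace use $P_g\otimes\tilde P_g\preceq P_g\otimes I$. On the second the operator acts as $\tilde P_g$. So the mixing eigenvalue of the product is at most the larger of the two original ones.

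Take the $J$-fold product of our roster. It has the hidden stratification

$$x_{(i_1,\dots,i_J)}=J^{-1/2}(x^0_{i_1}+\dots+x^0_{i_J}).$$

Apply Lemma 3 with a prime $r\ge\max(G,3)$ such that $2/\sqrt r+4/r\le(\lambda-\kappa/G)/2$. The resulting roster has classes of size $m=r^2$ and mixing eigenvalue at most $\lambda$. Copying students and subdividing classes preserves both the hidden stratification and its empirical distribution.

We next bound the bias from below. Work in the original basis, and let $H=M(I+M)^{-1}$. Then $R^{-1}A=\Psi^{-1}AM^{-1}H$ and $A'R^{-1}A=H$. Equation 2 with $z=Ax$ gives

$$\langle\mu,Hx\rangle=\langle b,AM^{-1}Hx\rangle_\Psi\le\Lambda^{-1/2}\,\|b\|_\Psi\,\|Hx\|. \tag{9}$$

Let $C\ne0$ be the empirical covariance of $Hx$. It does not depend on $J$, and $\|Hx\|^2=\operatorname{tr}C$. As $J\to\infty$, the central limit theorem shows that the empirical distribution of $Hx$ tends to $N(0,C)$ in quadratic Wasserstein distance. The empirical distribution of the $C^{1/2}\delta_i$ has the same limit, with mean squared distance tending to zero.

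Seat the students by the permutation that minimizes $\|C^{1/2}\delta-Hx\|$, where $x_i$ now denotes the value at the seat of student $i$. Then $E\|C^{1/2}\delta-Hx\|^2\to0$.

A student's teachers determine every $A_gx_i$ and hence $x_i$. So $x$ is a function of $Z$, and it is centered. Consequently

$$E\langle\mu,Hx\rangle=E\langle\delta,Hx\rangle\longrightarrow\operatorname{tr}C^{1/2}\ge(\operatorname{tr}C)^{1/2}.$$

Equation 9 gives $\liminf_JE\|b\|_\Psi\ge\Lambda^{1/2}$, and Jensen's inequality completes the proof. □

### *6.2. Proof of Theorem 2*

Balance implies $A_g'A_g=(ad/T)\Pi_g$ and $\sum_g\Pi_g=(T/d)I$. If $\Pi_W$ projects onto $W$, then

$$\frac Td\dim W=\sum_g\operatorname{tr}(\Pi_g\Pi_W)\le\sum_g\dim(A_gW),$$

with equality for $W=\mathbb R^d$. Hence $\kappa=T/d>1$.

*Upper bound.* Let $K=\kappa^{-1}\sum_gP_g\Pi_g$. The projections $P_g$ and $\Pi_g$ commute, so their product is dominated by each of them. Thus $0\preceq K\preceq\rho I$ on centered arrays. Also $A'\Psi^{-1}PA=\Lambda K$ and $L=\Lambda(I-K)$. Equation 3 gives

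$$\|b\|_\Psi^2=\langle\mu,\phi(K)\mu\rangle,\qquad\phi(t)=\frac{\Lambda t}{\{1+\Lambda(1-t)\}^2}.$$

For raw class means the same identity holds with $\phi(t)=\Lambda t$. Both functions are increasing and convex on $[0,1]$ and vanish at zero. In either case $E\|b\|_\Psi^2\le d\phi(\rho)$.

*Lower bound.* The expected spectral measure of $K$ at $\mu$ has mass at most $d$. Placing the missing mass at zero and applying Jensen's inequality gives

$$E\|b\|_\Psi^2\ge d\,\phi\big(E\langle\mu,K\mu\rangle/d\big).$$

It suffices to make $E\langle\mu,K\mu\rangle$ approach $d\rho$.

Fix $t$ with $1/\kappa<t<\rho$, and let $U=A/\sqrt a$. With independent $\xi_i\sim N(0,I_T)$, define the indices

$$\eta_i=\sqrt{t\kappa}\,U\delta_i+\sqrt{\frac{(1-t)\kappa}{\kappa-1}}\,(I-UU')\xi_i.$$

Their covariance has identity diagonal blocks, one per grade, and largest eigenvalue $t\kappa<G\lambda$. Dropping the subscript $i$, we can write $\eta_g=V_g\zeta$ with $\zeta$ standard normal. The $V_g'V_g$ are projections whose sum is at most $t\kappa I$.

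On Hermite polynomials in $\zeta$ of degree $j\ge1$, conditional expectation given $\eta_g$ acts as $(V_g'V_g)^{\otimes j}$, which is dominated by $V_g'V_g\otimes I$. So these conditional expectations sum to at most $t\kappa$ on centered functions. As in Equation 5, it follows that

$$\operatorname{Var}\sum_gf_g(\eta_g)\le t\kappa\sum_g\operatorname{Var}f_g(\eta_g)$$

for all square-integrable $f_g$.

Divide the range of each $\eta_g$ into finitely many cells of positive probability, and make each cell a class. By Equation 5 and the law of large numbers, $\lambda(Z)\le\lambda$ with probability tending to one as $n\to\infty$. When this fails, use a single class in each grade, with teachers reserved for that purpose. Otherwise $E(\delta_i\mid Z)$ is the conditional mean of $\delta_i$ given the cells of student $i$.

By the law of large numbers and bounded convergence,

$$E\langle\mu,K\mu\rangle=\sum_gE\|P_gU_g\mu\|^2\longrightarrow\sum_gE\big|E(U_g\delta\mid\text{cell of }\eta_g)\big|^2.$$

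Since $E(U_g\delta\mid\eta_g)=\sqrt{t/\kappa}\,\eta_g$, refining the cells makes the right side tend to $Tt/\kappa=dt$. Now let $t\uparrow\rho$. □

### *6.3. Proof of Theorem 3*

We use Theorem 2 of Bordenave and Collins (6). Let $S_j$ be finitely many independent uniform $N\times N$ permutation matrices. Let $a_0=a_0'$ and $a_j$ be fixed real square matrices. Restrict

$$a_0\otimes I+\sum_j(a_j\otimes S_j+a_j'\otimes S_j^{-1})$$

to the vectors orthogonal to constants in the second factor. Its spectrum converges in probability, in Hausdorff distance, to the spectrum obtained when the $S_j$ are replaced by the generators of a free group acting on $\ell^2$ of that group.

Consider the panel alone, and let $S_{gh}$ deal out group $h$ in grade $g$. Let $D$ map $x$ to the deviations of $\Pi_gx$ from its class means, listed by grade, group and class. Then $\mathcal E(x)=\langle x,D'Dx\rangle$, and $D$ is linear in the $S_{gh}$ with fixed matrix coefficients. The quoted theorem applies to

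$$\begin{pmatrix}0&D'\\D&-I\end{pmatrix}.$$

By Schur complements, a number $z\neq-1$ is in its spectrum exactly when $z(z+1)$ is in the spectrum of $D'D$. So on arrays centered within each group, the smallest eigenvalue of $D'D$ converges in probability to the bottom $\gamma_\infty$ of the limiting spectrum.

In the limit, the graph joining students to their classes is a forest, because a cycle would give a relation among the free generators. Each student has one class per grade, and each class has $q$ students. The number $\gamma_\infty$ is the infimum, over arrays with $\sum_i|x_i|^2=1$, of the total within-class sum of squares of the $\Pi_gx$. Root each tree at a student, so that each class has one parent and $q-1$ children.

*Part 1.* Choose $k<\kappa$ with $(q-1)(k-1)>1$, and let $t=\sqrt{(q-1)(k-1)}$. Use the basis of Lemma 1. For a class with parent value $y_0$ and child values $y_1,\dots,y_{q-1}$, the sum of squares is

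$$\frac1q\sum_{j<l}|y_j-y_l|^2\ge\frac1q\sum_{j\ge1}|y_0-y_j|^2\ge\frac{t-1}{q}\sum_{j\ge1}\left(\frac{|y_0|^2}{t}-|y_j|^2\right).$$

Apply this to $\Pi_gx$ in every class. A student who is a child in grade $g_0$ contributes

$$\frac{t-1}{q}\Big(\frac{q-1}{t}\sum_{g\ne g_0}|\Pi_gx_i|^2-|\Pi_{g_0}x_i|^2\Big)\ge\frac{(t-1)^2}{q}|x_i|^2.$$

The same lower bound holds at a root. Hence $\gamma_\infty\ge(t-1)^2/q$.

The other invariant subspace of centered arrays consists of those constant within each group. There $P_gx=0$, so $\mathcal E(x)\ge k\|x\|^2$. By Equation 7, the separation $s_0$ of the panel exceeds a positive constant with probability tending to one.

To pass to a completion, we may take $\Psi=I$. The separation is the squared sine of the smallest angle between the centered arrays $Ax$ and the centered part of $\mathcal Z$. It is symmetric in these two spaces. Thus it also equals the minimum of $\|Qz\|^2/\|z\|^2$ over nonzero centered $z\in\mathcal Z$, where $Q$ projects $\mathbb R^T$ onto the orthogonal complement of the columns of $A$.

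Take such a $z$ for the completed roster, and let $\bar z$ be its mean on the panel. Each class has $q$ panel members and at most $m$ students, so

$$\sum_{\text{all}}|Qz_i|^2\ge\sum_{\text{panel}}|Q(z_i-\bar z)|^2\ge s_0\sum_{\text{panel}}|z_i-\bar z|^2\ge\frac{s_0q}{m}\sum_{\text{all}}|z_i-\bar z|^2\ge\frac{s_0q}{m}\sum_{\text{all}}|z_i|^2.$$

Therefore $s\ge s_0q/m$ for every completion.

*Part 2.* Copying an array from panel members to their companions shows that $s\le s_0$. Let $W$ have the smallest dimension among the subspaces attaining $\kappa$.

Panel arrays with values in $W$ form a space of dimension $qN\dim W$. Constancy of the $A_gx$ within classes imposes at most $N(q-1)\kappa\dim W$ linear conditions, and centering imposes $\dim W$ more. A hidden stratification therefore exists once

$$N\{1-(q-1)(\kappa-1)\}>1.$$

This proves the claim under strict inequality.

Suppose instead that $(q-1)(\kappa-1)=1$. Restricting $A$ to $W$ can only increase $s_0$, so assume $W=\mathbb R^d$. By Lemma 1 we may take $\sum_g\Pi_g=\kappa I$.

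On one tree, give the root a nonzero vector. Give each child in a grade $g$ class $\Pi_g$ times the vector of its parent. All within-class sums of squares then vanish. The children of a nonroot student $i$ have total squared norm $(q-1)(\kappa-1)|x_i|^2=|x_i|^2$. So every generation after the root has the same total squared norm $w>0$.

Set the array to zero after generation $\ell$. Its squared norm is at least $\ell w$, and its total within-class sum of squares is $w/q$. Letting $\ell\to\infty$ gives $\gamma_\infty=0$. By Equation 7, $s_0\to0$ in probability. □

### *6.4. Lemmas*

**Lemma 1.** *For every $k<\kappa$ there is a basis in which $\sum_g\Pi_g\succeq kI$. If $\mathbb R^d$ is the only subspace attaining $\kappa$, there is a basis in which $\sum_g\Pi_g=\kappa I$.*

*Proof.* We follow the method of (5). Omit any grades with $A_g=0$, and let $B_g$ have full row rank and the same row space as $A_g$. For positive definite $C$, put

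$$F(C)=k\log\det C-\sum_g\log\det(B_gCB_g').$$

Consider a sequence of matrices $C$ with eigenvalues $t_1\ge\dots\ge t_d\ge1$ and $t_1\to\infty$. Along a subsequence, their orthonormal eigenvectors converge to $e_1,\dots,e_d$. Let $W_j$ be the span of the first $j$ of these.

The vectors $B_ge_j$ that do not lie in $B_gW_{j-1}$ form a basis of the range of $B_g$. By the Cauchy–Binet formula, $\det(B_gCB_g')$ is eventually at least a positive constant times the product of the corresponding $t_j$. Summing by parts, with $t_{d+1}=1$, gives

$$F(C)\le O(1)-\sum_{j=1}^d\Big\{\sum_g\dim(A_gW_j)-kj\Big\}\log\frac{t_j}{t_{j+1}}.$$

For $k<\kappa$ every coefficient in braces is positive, so $F(C)\to-\infty$. Hence $F$ attains a maximum on $\{C\succeq I\}$. Differentiating there in the directions $vv'$ gives

$$kC^{-1}\preceq\sum_gB_g'(B_gCB_g')^{-1}B_g.$$

Multiplying on both sides by $C^{1/2}$ proves the first claim for the loadings $AC^{1/2}$.

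For the second claim, take $k=\kappa$. Then $F$ is invariant under scaling of $C$, so we may require $t_d=1$. The coefficients with $j<d$ are still positive. Thus $F$ attains a maximum over all positive definite matrices, where its gradient vanishes and the last display is an equality. □

**Lemma 2.** *For every $k>\kappa$ there is a roster with a hidden stratification and $\lambda(Z)\le k/G$.*

*Proof.* Fix $k_0\in(\kappa,k)$. We first find a finite set $\mathcal X\subset\mathbb R^d$ with

$$k_0\log|\mathcal X|>\sum_g\log|A_g\mathcal X|. \tag{10}$$

The construction uses monomials, as in interference alignment (15). Identify a subspace attaining $\kappa$ with $\mathbb R^p$. Let $B_g$ be an $r_g\times p$ matrix of full row rank with the same kernel as the restriction of $A_g$. Then $\sum_gr_g=\kappa p$.

Let $\Gamma_\ell\subset\mathbb R$ be the additive group generated by 1 and the products of at most $\ell$ entries of the $B_g$. It is free abelian, and its rank $n_\ell\ge1$ grows at most polynomially in $\ell$. We can therefore fix $\ell$ with $\kappa n_{\ell+1}<k_0n_\ell$.

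Let $\mathcal X$ consist of the points of $\Gamma_\ell^p$ whose coordinates in a fixed integer basis lie in $\{1,\dots,N\}$. Then $|\mathcal X|=N^{pn_\ell}$. Since $B_g$ is a homomorphism from $\Gamma_\ell^p$ to $\Gamma_{\ell+1}^{r_g}$, we have $|A_g\mathcal X|=|B_g\mathcal X|=O(N^{r_gn_{\ell+1}})$. Equation 10 follows for large $N$.

Among the distributions of a random point $X\in\mathcal X$, choose $\pi$ to maximize

$$k_0\operatorname{Ent}(X)-\sum_g\operatorname{Ent}(A_gX),$$

where Ent is Shannon entropy. The uniform distribution gives a positive value by Equation 10, and a point mass gives zero. So $\pi$ has at least two support points.

For any $f$ on this support with $E_\pi f=0$, perturb $\pi$ to $(1+\varepsilon f)\pi$. The distribution of $A_gX$ is multiplied by $1+\varepsilon E_\pi(f\mid A_gX)$. The second derivative of the objective at $\varepsilon=0$ must be nonpositive, which says that

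$$\sum_gE_\pi\big\{E_\pi(f\mid A_gX)^2\big\}\le k_0E_\pi f^2.$$

By continuity, the corresponding inequality holds with $k$ in place of $k_0$ for a nearby rational distribution with the same support.

Represent that distribution by students carrying points $x_i$, and take the level sets of $A_gx_i$ as the grade $g$ classes. Averaging a vector over students with the same point leaves its class means unchanged and does not increase its norm. Hence $G\lambda(Z)\le k$. The centered version of $x$ is a hidden stratification. □

**Lemma 3.** *Suppose $\lambda(Z)\le k/G$ with $1\le k\le G$. Let $r\ge\max(G,3)$ be prime, and put $\omega=2/\sqrt r$. If every student is replaced by $r^2$ copies, the classes can be subdivided into classes of size $r^2$ so that the mixing eigenvalue is at most $k/G+\omega+\omega^2$.*

*Proof.* This is a degree reduction by expanders, in the spirit of (16). By Theorem 1.1 of (13), every finite set has $r$ permutations whose matrices sum to an operator of norm at most $2\sqrt{r-1}$ on centered vectors. Choose such permutations $\pi_{j,u}$, $u\in\mathbb Z_r$, for each old class $j$.

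Index the copies of student $i$ by $(u,v)\in\mathbb Z_r^2$. In grade $g$, put copy $(i,u,v)$ in a new class labelled $\pi_{j,u+gv}(i)$, where $j$ is the old class of $i$. Each new class has $r^2$ members and lies within an old class.

Let $f_g$ be centered and constant within the new grade $g$ classes, with $\sum_g\|f_g\|^2=1$. Through the labels, $f_g$ corresponds to a centered function $\varphi_g$ on the old students with the same norm. Using the old operators $P_g$, put

$$\beta_1^2=\sum_g\|P_g\varphi_g\|^2,\qquad\beta_2^2=\sum_g\|(I-P_g)\varphi_g\|^2=1-\beta_1^2.$$

Choose a copy $(i,u,v)$ uniformly at random. Given $i$, the mean of $f_g$ is $(P_g\varphi_g+w_g)(i)$, where $\|w_g\|\le\omega\|(I-P_g)\varphi_g\|$. Its conditional variance averages at most $\|(I-P_g)\varphi_g\|^2$. The variables $u+gv$ are pairwise independent, so the $f_g$ are uncorrelated given $i$.

Applying Equation 5 to the old roster now gives

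$$\Big\|\sum_gf_g\Big\|^2\le\big(\sqrt k\,\beta_1+\omega\sqrt G\,\beta_2\big)^2+\beta_2^2\le k+G\omega+G\omega^2.$$

Equation 5 for the new roster completes the proof. □

## References

1. Abowd, J., Creecy, R. and Kramarz, F. (2002). Computing person and firm effects using linked longitudinal employer-employee data. Technical paper, U.S. Census Bureau.
2. Avarucci, M. and Zaffaroni, P. (2019). Robust nearly-efficient estimation of large panels with factor structures. arXiv:1902.11181.
3. Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134.
4. Beigi, S. and Gohari, A. (2018). Φ-entropic measures of correlation. *IEEE Transactions on Information Theory* 64. arXiv:1611.01335.
5. Bennett, J., Carbery, A., Christ, M. and Tao, T. (2008). The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis* 17.
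6. Bordenave, C. and Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics* 190. arXiv:1801.00876.
7. Carlen, E. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis* 19.
8. Dvir, Z., Garg, A., Oliveira, R. and Solymosi, J. (2018). Rank bounds for design matrices with block entries and geometric applications. *Discrete Analysis*.
9. Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65.
10. Hansen, J. and Ghrist, R. (2019). Toward a spectral theory of cellular sheaves. *Journal of Applied and Computational Topology* 3.
11. Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87.
12. Lockwood, J.R. and McCaffrey, D.F. (2007). Controlling for individual heterogeneity in longitudinal models, with applications to student achievement. *Electronic Journal of Statistics* 1. arXiv:0706.1401.
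13. Marcus, A., Spielman, D. and Srivastava, N. (2018). Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM Journal on Computing* 47. arXiv:1505.08010.
14. McCaffrey, D.F., Lockwood, J.R., Koretz, D., Louis, T. and Hamilton, L. (2004). Models for value-added modeling of teacher effects. *Journal of Educational and Behavioral Statistics* 29.
15. Motahari, A., Oveis-Gharan, S., Maddah-Ali, M. and Khandani, A. (2014). Real interference alignment: exploiting the potential of single antenna systems. *IEEE Transactions on Information Theory* 60.
16. Reingold, O., Vadhan, S. and Wigderson, A. (2002). Entropy waves, the zig-zag graph product, and new constant-degree expanders. *Annals of Mathematics* 155.
17. Rothstein, J. (2009). Student sorting and bias in value-added estimation: selection on observables and unobservables. *Education Finance and Policy* 4.
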